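# Relative-Error Sparse PCA via Nested Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse PCA with $k$ components that have at most $s$ nonzero entries each and pairwise disjoint supports. Known algorithms with guarantees take time exponential in $k$. We determine, up to lower-order factors, how well the *reconstruction error* can be approximated in polynomial time, for data of any rank and for any $k$. Our deterministic algorithm comes within a factor $O(k)$ of the optimal error. If either the sparsity or the number of components may grow by a factor $1+\epsilon$, the ratio drops to $O(1/\epsilon)$. Both bounds are nearly optimal. A ratio of $k^{1-\eta}$ is NP-hard already for rank $3$ and $s=3$, and a ratio of order $1/(\epsilon\log^2(1/\epsilon))$ is NP-hard even when both relaxations are allowed. The explained variance behaves differently: we show that approximating it for $k$ components costs only a factor of $8$ more than for one.

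## 1 Introduction

Principal components can be defined by the variance they explain or by the error with which they reconstruct the data. Sparse PCA limits the number of variables in each component, so that the component can be interpreted. If the supports are also disjoint, the components sort the variables into groups and summarize each group by one feature.

Let $\mathbf S$ be a rational $n\times d$ data matrix, and let $\mathbf A=\mathbf S^\top\mathbf S$ be its covariance matrix up to scaling. For $k\le d$, let $\mathcal X_{k,s}$ be the set of $d\times k$ matrices whose columns have unit norm, at most $s$ nonzero entries each, and pairwise disjoint supports. The reconstruction error of such a matrix is

$$
\operatorname{err}(\mathbf X)\triangleq\|\mathbf S-\mathbf S\mathbf X\mathbf X^\top\|_{\rm F}^2=\operatorname{Tr}(\mathbf A)-\operatorname{Tr}(\mathbf X^\top\mathbf A\mathbf X),\tag{1}
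$$

and we want to approximate

$$
\mathsf{OPT}\triangleq\min_{\mathbf X\in\mathcal X_{k,s}}\operatorname{err}(\mathbf X).\tag{2}
$$

Asteris, Papailiopoulos, Kyrillidis and Dimakis [1] posed this problem as the maximization of the explained variance $\operatorname{Tr}(\mathbf X^\top\mathbf A\mathbf X)$. They showed that extracting components one at a time can be far from optimal, and they gave an approximation scheme that is exponential in $k\cdot\operatorname{rank}(\mathbf A)$. This leaves open what joint optimization can achieve in polynomial time when neither quantity is small.

The two objectives have the same optimal solutions, but their approximations differ. A ratio for the explained variance is the natural guarantee when the components capture a small part of the data. When they capture nearly all of it, as they should if they are to replace the data, losing one percent of the variance can multiply the error by an arbitrary factor. A *relative-error* guarantee, $\operatorname{err}(\mathbf X)\le C\cdot\mathsf{OPT}$, rules this out.

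**Our Contributions**

1. We give a deterministic polynomial-time algorithm for (2) with ratio $O(k)$. With sparsity $\lceil(1+\epsilon)s\rceil$, or with $(1+\epsilon)k$ components, its ratio is $O(1/\epsilon)$. It makes no assumption on the rank, the spectrum or $k$. To our knowledge, these are the first relative-error guarantees for (2) in time polynomial in $k$.

2. We prove that the exponents of $k$ and $1/\epsilon$ are optimal unless $\mathsf P=\mathsf{NP}$. The transition is abrupt. For $s=3$ and $d=3k$, a ratio of $d^{1-\eta}$ is NP-hard, yet a fourth nonzero entry per component allows a constant ratio.

3. For the explained variance, we show that any $\alpha$-approximation for one component yields an $\alpha/8$-approximation for any number of disjoint components.

## 2 Sparse PCA through Nested Partitions

Once a direction in sample space is fixed for each component, the best supports are given by a bipartite matching [1]. The algorithm of [1] searches an exponentially large net for these directions. We keep the matching step and obtain the directions from a linear program.

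Let $\mathbf a_j$ be the $j$th column of $\mathbf S$, let $w_j=\|\mathbf a_j\|^2$ be its variance, and let $J=\{j:w_j>0\}$. We assume $J\neq\emptyset$. For nonzero vectors, let $D(\mathbf a,\mathbf b)\in[0,1]$ be the sine of the angle between the lines they span. This is $1/\sqrt2$ times the Frobenius distance between the two projectors, so it obeys the triangle inequality. We write $j$ for $\mathbf a_j$ inside $D$.

For a support $I$ we have $\lambda_{\max}(\mathbf A_{I,I})=\max_{\|\mathbf c\|=1}\sum_{j\in I}\langle\mathbf a_j,\mathbf c\rangle^2$. Hence the least error on disjoint supports $I_1,\dots,I_k$ is

$$
\sum_{l=1}^k\ \min_{\mathbf c}\sum_{j\in I_l\cap J}w_jD(j,\mathbf c)^2\;+\sum_{j\notin I_1\cup\dots\cup I_k}w_j ,\tag{3}
$$

attained by the leading eigenvectors of the blocks $\mathbf A_{I_l,I_l}$. Our algorithms output the supports. If fewer than $k$ are nonempty, we turn variables into singleton supports until there are $k$. This does not increase (3).

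Expression (3) is a capacitated clustering objective with an unusual feature: each variable takes one unit of capacity, but its cost carries the arbitrary weight $w_j$. An algorithm must therefore control *which* variables it moves between clusters, and not just how many.

Replacing each direction $\mathbf c$ by the nearest variable of its support at most doubles each distance. At a loss of a factor $4$, we may thus use variables as *centers*. To keep the arithmetic rational, we also round distances up by a factor of at most $2$, take shortest paths, and cap the result at $1$. This costs another factor $4$. In Algorithms 1 and 2, $D$ denotes this rounded distance.

Let $y_i$ count the centers at $i\in J$, let $x_{ij}$ assign $j\in J$ to $i$, and let $z_j$ leave $j$ unused. We relax the problem to

$$
x,y,z\ge0,\qquad \sum_i x_{ij}+z_j=1,\qquad x_{ij}\le y_i,\qquad \sum_j x_{ij}\le s\,y_i,\qquad \sum_i y_i=k .\tag{4}
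$$

The *cost* of a point is $\sum_jw_j\sigma_j^2$, where $\sigma_j^2\triangleq z_j+\sum_ix_{ij}D(i,j)^2$.

We add the rectangle inequalities of Li [5]. For $B,K\subseteq J$ and an integer $t\ge0$ with $st\le|K|\le s(t+1)$,

$$
\sum_{i\in B,\,j\in K}x_{ij}\;\le\;st+(|K|-st)\,\bigl(y(B)-t\bigr),\qquad y(B)\triangleq\sum_{i\in B}y_i.\tag{5}
$$

Every integral point of (4) satisfies (5). Indeed, the right side is at least $|K|$ if $y(B)\ge t+1$, and at least $s\,y(B)$ if $y(B)\le t$. For given $B$ and $t$, all sets $K$ can be checked by sorting. As in [5], we check only the sets $B$ that the rounding needs.

> **Algorithm 1: Relative-error sparse PCA**
>
> **Input:** $\mathbf A$, $k$, $s$, and $\epsilon\in[0,1]$.
>
> 1. Let $T$ run, in increasing order, over $0$ and the powers of two between the smallest positive cost coefficient and $2\operatorname{Tr}(\mathbf A)$.
> 2. For each $T$, run the ellipsoid method on (4), (5) and the constraint that the cost is at most $T$.
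> 3. At each query point that satisfies (4) and the cost bound, call Algorithm 2. If it returns a violated inequality, continue with that inequality. If it returns supports, output them and stop.

**Theorem 1.** *For any $\mathbf S$, $k\le d$, $s$ and rational $\epsilon\in[0,1]$, Algorithm 1 runs in deterministic polynomial time and finds components with disjoint supports such that*

$$
\operatorname{err}(\mathbf X)\le O\bigl(\min\{k,\,1/\epsilon\}\bigr)\cdot\mathsf{OPT}.
$$

*It can be run in either of two modes:*

*(a) exactly $k$ components, each with at most $\lceil(1+\epsilon)s\rceil$ nonzero entries;*

*(b) at most $(1+\epsilon)k$ components, each with at most $s$ nonzero entries.*

We read $1/0$ as $\infty$. So $\epsilon=0$ gives an $O(k)$-approximation in $\mathcal X_{k,s}$, and $\epsilon=1/s$ gives ratio $O(s)$ in $\mathcal X_{k,s+1}$. The degree of the running time does not depend on $\epsilon$. The proof is in Section 8.4.

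### 2.1 Directions via Nested Partitions

We round $y$ so that every set in a nested family receives its fractional number of centers, rounded up or down. A large set can make up for the fraction it loses through the $1+\epsilon$ slack. A small set that is rounded down must release some variables to its parent, and they pay the squared diameter of the parent. The first lemma provides a family for which this is cheap.

A family of sets is *laminar* if any two members are nested or disjoint. The parent $C^+$ of a member $C$ is the smallest member that strictly contains it.

**Lemma 1.** *Let $(V,D)$ be a finite metric space with symmetric weights $\mu_{uv}\ge0$, and let $2\le N\le|V|$. Call a set* small *if it has fewer than $N$ points. In polynomial time one can find a laminar family $\mathcal L$, containing $V$ and all singletons, such that*

$$
\sum_{\text{small }C\in\mathcal L}\operatorname{diam}(C^+)^2\sum_{u\in C,\,v\notin C}\mu_{uv}\;\le\;O(N)\sum_{u,v}\mu_{uv}D(u,v)^2,\tag{6}
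$$

*and, for every $u\in V$,*

$$
\sum_{\text{small }C\in\mathcal L,\ C\ni u}\operatorname{diam}(C^+)^2\le O(\operatorname{diam}(V)^2).\tag{7}
$$

The factor in (6) is linear in $N$ and does not depend on $|V|$. It becomes the approximation ratio.

The second lemma says which variables to release. A set that is rounded down with probability $q$ releases a fraction $\pi_j$ of its share of variable $j$. The expected released fraction $q\pi_j$ is at most the amount of $j$ that the linear program already places outside the set. This holds for each variable separately, which is why the weights can be arbitrary.

**Lemma 2.** *Let $(x,y,z)$ satisfy (4). Fix $B\subseteq J$, and put $t=\lfloor y(B)\rfloor$, $q=t+1-y(B)$ and $\xi_j=\sum_{i\in B}x_{ij}$. If (5) holds for this $B$ and $t$, then*

$$
\sum_j\xi_j(1-\pi_j)\le st,\qquad\text{where }\pi_j\triangleq\min\{1,(1-\xi_j)/q\}.
$$

> **Algorithm 2: Round or separate**
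>
> **Input:** a point $(x,y,z)$ satisfying (4).
>
> 1. Let $J'=\{j\in J:\sigma_j\le1/2\}$. Scan $J'$ by increasing $\sigma_j$, and add $j$ to an initially empty set $V$ unless $V$ has a point within distance $4\sigma_j$ of $j$. If $V$ stays empty, return any feasible supports.
> 2. Assign each $i\in J$ to its nearest point of $V$. For $C\subseteq V$, let $B_C$ be the set assigned to $C$, and put $Y_C=y(B_C)$ and $\xi_{Cj}=\sum_{i\in B_C}x_{ij}$. We write $v$ for $\{v\}$.
> 3. Apply Lemma 1 with $N=\min\{|V|,\lceil2+2/\epsilon\rceil\}$ and $\mu_{uv}=\sum_{j\in J'}w_j\xi_{uj}\xi_{vj}$. If $|V|=1$, take $\mathcal L=\{V\}$.
> 4. For each small $C\in\mathcal L$, test (5) with $B=B_C$ and $t=\lfloor Y_C\rfloor$. If an inequality is violated, return it.
> 5. Order $V$ so that each member of $\mathcal L$ is consecutive. In this order, tile $[0,k)$ with half-open segments of lengths $Y_v$. For an offset $\omega\in[0,1)$, place one center at $v$ for each point of $\omega+\mathbb Z$ in its segment.
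> 6. In mode (a), give each center $\lceil(1+\epsilon)s\rceil$ slots. In mode (b), add one center in each minimal non-small member of $\mathcal L$ other than $V$, and give each center $s$ slots.
> 7. The offsets yield at most $|V|$ different placements. For each, find a maximum weight matching of variables to slots, where matching $j$ to a slot at $v$ has weight $w_j(1-D(j,v)^2)$. Return the supports of the best matching.

**Lemma 3.** *Given a point of cost at most $T$, Algorithm 2 returns in polynomial time either a violated inequality (5), or supports that obey the limits of the chosen mode and have error $O(\min\{k,1/\epsilon\})\cdot T$.*

## 3 Limits of Polynomial-Time Approximation

Without a sparsity limit, clustering methods achieve a constant ratio for the closely related nonnegative problem [4]. One might therefore expect the factors $k$ and $1/\epsilon$ to be artifacts of our rounding. They are not.

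**Theorem 2.** *Suppose $\mathsf P\ne\mathsf{NP}$. The following hold even for instances with $d=ks$.*

*(a) For every fixed $\eta>0$, no polynomial-time algorithm always finds $\mathbf X\in\mathcal X_{k,s}$ with $\operatorname{err}(\mathbf X)\le k^{1-\eta}\cdot\mathsf{OPT}$. This remains true for $s=3$ and $\operatorname{rank}(\mathbf A)\le3$.*

*(b) There is a constant $c>0$ such that, for every sufficiently small fixed $\epsilon>0$, no polynomial-time algorithm always finds at most $(1+\epsilon)k$ disjoint components, each with at most $\lceil(1+\epsilon)s\rceil$ nonzero entries, with*

$$
\operatorname{err}(\mathbf X)\le\frac{c}{\epsilon\log^2(1/\epsilon)}\cdot\mathsf{OPT}.
$$

The reduction is from vertex cover. Each vertex becomes a spider whose legs are chains of full components. The two legs of an edge nearly touch, and a variable of low variance sits in the gap. It can enter either spider cheaply. A sequence of tiny shifts then carries the surplus to the spider's center, where one extra component absorbs the surplus of all legs.

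Variances grow toward the gap at just the rate that prevents any other variable from crossing it. Hence the spiders that receive extra components must cover the edges. Section 7 gives the construction and Section 8.5 the proof.

## 4 Explained Variance via Single Components

For the explained variance, the number of components costs only a constant factor. Deflation fails because it deletes every variable it uses [1]. We instead *split* a used variable into several weaker copies. It stays available, but taking it back consumes more of the sparsity budget.

In this section $ks\le d$ and arithmetic is exact, as in [1]. An *$\alpha$-oracle* takes a PSD matrix of order at most $2d$. It returns a unit vector with at most $2s$ nonzero entries whose explained variance is at least $\alpha$ times the maximum over such vectors.

> **Algorithm 3: Splitting in place of deflation**
>
> Start with prices $p_j=0$, and repeat the following $k$ times.
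>
> 1. Let $P=\sum_jp_j$. For each budget $\beta=2^tP/k$ with $0\le t\le\lceil\log_2k\rceil$, form $\mathbf S'$ by replacing each $\mathbf a_j$ with $n_j=1+\lfloor sp_j/\beta\rfloor$ copies of $\mathbf a_j/\sqrt{n_j}$. If $P=0$, take $n_j=1$.
> 2. For each budget, call the oracle on $\mathbf S'^\top\mathbf S'$ to get $\mathbf x$, and put $\mathbf c=\mathbf S'\mathbf x/\|\mathbf S'\mathbf x\|$. The *gain* of $\mathbf c$ is the sum of the $s$ largest values of $(\langle\mathbf a_j,\mathbf c\rangle^2-p_j)_+$.
> 3. Take the $\mathbf c$ of largest gain. Move the variables that contribute positively to its gain into a new support, and raise their prices to $\langle\mathbf a_j,\mathbf c\rangle^2$.

**Theorem 3.** *With $k(1+\lceil\log_2k\rceil)$ calls to an $\alpha$-oracle, Algorithm 3 finds $\mathbf X\in\mathcal X_{k,s}$ whose explained variance is at least $\alpha/8$ times the maximum over $\mathcal X_{k,s}$.*

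Chan, Papailiopoulos and Rubinstein [2] give a polynomial-time oracle with $\alpha=(2d)^{-1/3}$. Their ratio $\Omega(d^{-1/3})$ therefore extends to every $k$, as would any improvement for a single component. The proof is in Section 8.6.

## 5 Related Work

For disjoint supports, the scheme of [1] was followed by Del Pia's exact algorithm [3], which is polynomial when both the rank and $k$ are fixed. Running it on a projection-cost-preserving sketch [10] gives relative error $1+\epsilon$, in time whose exponent grows with $k$. Bertsimas and Kitane [11] use integer programming. Overlapping supports are studied in [12, 13].

The closest relative-error result is the constant-factor algorithm of Charikar and Hu [4] for orthogonal nonnegative matrix factorization. There the supports are disjoint but may have any size. We follow them in viewing the variables as unit vectors weighted by their variances.

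For capacitated $k$-median, constant ratios are known with $(1+\epsilon)k$ centers [5] or with capacities enlarged by $1+\epsilon$ [14, 15]. Dai and Li [16] recently gave simpler algorithms. For squared distances, Cheng, Mo and Ding [17] obtain a constant ratio with $(1+\epsilon)k$ centers in low dimension, and Cohen-Addad and Li [18] give algorithms that are exponential in $k$. In the standard formulation of these problems, a point counts equally toward cost and capacity. Theorem 1 handles squared distances, any dimension and cost weights unrelated to capacity. Theorem 2 shows that such weights make the problem hard to approximate within polynomial factors.

Several of our tools are borrowed. The inequalities (5) and their use within the ellipsoid method are from [5], and Lemma 2 is a variable-by-variable form of Lemma 4.4 there. Steps 1 and 2 of Algorithm 2 are the filtering of [6], and step 5 is classical systematic sampling. Lemma 1 builds on the ball carving of [7, 8]. What we add is a density-dependent discount on short distances, which yields the linear bound for squared distances. The price updates in Algorithm 3 come from combinatorial auctions [9]; splitting lets an approximate sparse PCA routine replace the exact demand queries used there.

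## 6 Conclusions

For the reconstruction error with disjoint supports, the best polynomial-time ratio has exponent exactly one in $k$, unless $\mathsf P=\mathsf{NP}$. With slack $\epsilon$ it lies between $\Omega(1/(\epsilon\log^2(1/\epsilon)))$ and $O(1/\epsilon)$. We have not closed this logarithmic gap. Our lower bounds use unequal variances, so they do not apply to standardized data. Algorithm 1 relies on the ellipsoid method and has large constants, and we have not evaluated it empirically.

# Supplemental Material

## 7 Construction of the Hard Instances

Let $G=(U,E)$ be a simple graph with all degrees between $1$ and $3$, and let $\operatorname{vc}(G)$ be the size of its smallest vertex cover. Let $\tau$ be an integer with $|E|/3\le\tau\le|U|$. For other values of $\tau$, deciding whether $\operatorname{vc}(G)\le\tau$ is trivial.

**Drawings.** We draw $G$ in Euclidean space, with each edge $e$ split at a *marked point* $\mathbf m_e$ into two closed polygonal *legs*. The *spider* $T_v$ is the union of the legs at $v$. Lengths along legs are measured in $\ell_\infty$, and each leg has integer length between $1$ and some bound $\Lambda$. Each segment changes at most two coordinates, so its Euclidean length is at most $\sqrt2$ times its $\ell_\infty$ length.

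For a point $\mathbf p$ on a leg, let $\phi(\mathbf p)$ be the minimum of $1$ and the length from $\mathbf p$ to the marked end. We need the following separation:

$$
\begin{aligned}
\|\mathbf p-\mathbf p'\|&\ge\phi(\mathbf p)&&\text{for }\mathbf p\in T_v,\ \mathbf p'\in T_{v'},\ v\ne v',\\
\|\mathbf p-\mathbf m_e\|&\ge1&&\text{for }\mathbf p\in T_v,\ v\notin e.
\end{aligned}\tag{8}
$$

*Simplex drawing.* Put $v$ at $2\mathbf e_v\in\mathbb R^U$, draw straight edges, and mark their midpoints. Then $\Lambda=1$. A point $\mathbf p\in T_v$ has $v$th coordinate $1+\phi(\mathbf p)$. That coordinate is at most $1$ on other spiders, and it is $0$ at $\mathbf m_e$ when $v\notin e$. This proves (8).

*Planar drawing.* A planar graph of maximum degree at most $4$ can be drawn without crossings, in polynomial time, along the lines of a grid of polynomial size [20]. Scale the grid by $4$, and mark the midpoint of one grid edge on each route. Then $\Lambda$ is polynomial in $|E|$.

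If two points of different spiders share a grid edge of the drawing, its marked point lies between them, so their distance is at least $\phi(\mathbf p)$. If their grid edges are disjoint, their distance is at least $4$. Otherwise the two grid edges meet at an angle of at least $90^\circ$, in a grid point that belongs to only one spider. One of the two points is then at distance at least $2$ from this grid point, and hence from the other point. Finally, $\mathbf m_e$ is at distance at least $2$ from every other grid edge. So (8) holds.

**Sites.** Let $1/\theta\ge2$ be a power of two, and put $\lambda=\Lambda+\log_2(1/\theta)$. Parametrize each leg by length from its marked end. Consider the intervals

$$
[\theta,2\theta],\ [2\theta,4\theta],\ \dots,\ [\tfrac12,1],\ [1,2],\ [2,3],\ \dots
$$

up to the vertex, and divide each into $1/\theta$ equal steps. The endpoints of the steps are the *sites*. A leg has at most $\lambda/\theta$ steps, and the step from a site $\mathbf p$ toward the vertex has length at most $\theta\phi(\mathbf p)$. Let $M_v$ be the number of sites on $T_v$, and let $M=\sum_vM_v$. Then

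$$
\max\{|U|,1/\theta\}\le M\le4|E|\lambda/\theta.\tag{9}
$$

**Variables.** Fix an integer $b\ge1$ and an integer $H\ge1$ that bounds the norm of every point of the drawing. Set $s=3b$ and $k=M+\tau$. The data matrix has the following columns:

- at each site $\mathbf p$, there are $s$ *carriers*, each equal to $(\mathbf p,H)/\phi(\mathbf p)$;
- at each marked point, there are $b$ *connectors*, each equal to $(\mathbf m_e,H)$.

These are $sM+b|E|\le sk$ columns. We pad with zero columns so that $d=ks$. For the planar drawing, the rank is at most $3$.

**Lemma 4.** *If $\operatorname{vc}(G)\le\tau$, then $\mathsf{OPT}\le4b|E|\lambda\theta$. For any $G$, every solution with $k'$ disjoint components of sparsity at most $s'$, where $s'\ge s$, has error at least*

$$
\tfrac1{16}\Bigl[b\bigl(\operatorname{vc}(G)-\tau-(k'-k)\bigr)-(s'-s)M\Bigr].\tag{10}
$$

*Proof.* For the first claim, take a vertex cover of size $\tau$. Open one component with direction $(\mathbf p,H)$ at each site $\mathbf p$, and a second one at each cover vertex. Start with each carrier at its own site.

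For each edge, choose a leg that leads to a cover vertex. Assign the $b$ connectors to the site of that leg nearest the marked end. From each site of the leg except the vertex, move $b$ carriers one step toward the vertex. Every site now holds $s$ variables, except that a cover vertex holds at most $s+3b=2s$. So the assignment is feasible.

The vector $(\mathbf p,H)$ is within $\|\mathbf p-\mathbf p'\|$ of the line through $(\mathbf p',H)$. Each connector and each moved carrier therefore has error at most $2\theta^2$, and the other variables have error $0$. The total is at most $b|E|(\lambda/\theta+1)\cdot2\theta^2\le4b|E|\lambda\theta$.

For the second claim, give each support its best direction in (3). Call a carrier or connector *good* if it contributes less than $1/16$ to (3), and *bad* otherwise. Unused carriers and connectors are bad, since $H\ge1$.

Take two good variables of one component, at positions $\mathbf p$ and $\mathbf p'$. Let $\phi$ and $\phi'$ be the divisors in their columns, taken to be $1$ for a connector. The sines of their angles to the direction of the component are less than $\phi/(4H)$ and $\phi'/(4H)$. On the other hand, the sine of the angle between the two variables is

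$$
\left(\frac{H^2\|\mathbf p-\mathbf p'\|^2+\|\mathbf p\|^2\|\mathbf p'\|^2-\langle\mathbf p,\mathbf p'\rangle^2}{(H^2+\|\mathbf p\|^2)(H^2+\|\mathbf p'\|^2)}\right)^{1/2}\ge\frac{\|\mathbf p-\mathbf p'\|}{2H}.
$$

The triangle inequality gives $\|\mathbf p-\mathbf p'\|<\max\{\phi,\phi'\}$. By (8), the pair cannot be two carriers of different spiders, or a connector of $e$ and a carrier of $T_v$ with $v\notin e$. Nor can it be two connectors of different edges, since one edge has an endpoint outside the other. We can therefore label each component with a vertex $v$ such that all its good variables are carriers of $T_v$ or connectors of edges at $v$.

Let $k_v$ be the number of components with label $v$, and define

$$
Z=\{v:k_v>M_v\},\qquad M'=\sum_{v\notin Z}M_v,\qquad g=\sum_{v\notin Z}(M_v-k_v)\ge0 .
$$

Counting components gives $|Z|\le k'-M+g$. At least $\operatorname{vc}(G)-|Z|$ edges have no endpoint in $Z$. Consider the connectors of these edges together with the $sM'$ carriers of the spiders outside $Z$. The good ones among them lie in the $M'-g$ components labeled outside $Z$. So the number of bad variables is at least

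$$
b(\operatorname{vc}(G)-|Z|)+sM'-s'(M'-g)\;\ge\;b(\operatorname{vc}(G)-k'+M)-(s'-s)M,
$$

where we used $s'\ge b$ and $M'\le M$. Substituting $M=k-\tau$ in the first term gives (10). ∎

## 8 Proofs

### 8.1 Nested Partitions – Proof of Lemma 1

All balls are closed. Let $\Delta(v)>0$ be the least radius for which $\operatorname{Ball}(v,\Delta(v))$ has at least $N$ points. The function $\Delta$ is $1$-Lipschitz, so

$$
D(u,v)\le\Delta(u)/2\quad\Longrightarrow\quad\tfrac12\le\Delta(v)/\Delta(u)\le\tfrac32.\tag{11}
$$

For $i\ge5$, put $\rho_i(v)=2^{-i}\Delta(v)$ and $m_i(v)=|\operatorname{Ball}(v,16\rho_i(v))|$. The counts $m_i(v)$ are less than $N$ and do not increase with $i$.

**Step 1: discounted balls.** Fix $i\ge10$, and write $\rho=\rho_i$ and $m=m_i$. Give each ordered pair the length

$$
\ell(u,v)=\ell_i(u,v)\triangleq\bigl(D(u,v)-\rho(u)/m(u)\bigr)_+ .
$$

For $o\in V$ and $\beta\in[32,64]$, let $Q(o,\beta)$ be the set of points reachable from $o$ by a directed path of $\ell$-length at most $\beta\rho(o)$. We claim that

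$$
Q(o,\beta)\subseteq\operatorname{Ball}(o,132\rho(o)).\tag{12}
$$

Suppose not. Then some simple path from $o$ has $\ell$-length at most $64\rho(o)$, and its last point is its only point outside this ball. By (11), every other point $u$ on it has $\rho(o)/2\le\rho(u)\le2\rho(o)$.

Cut the path into consecutive stretches. Each ends at its first point farther than $4\rho(o)$ from its start, except that the last may be incomplete. In a stretch with $h$ arcs, the $h$ tails are within $8\rho(o)$ of each other. Each tail $u$ thus has $m(u)\ge h$, and the discounts $\rho(u)/m(u)$ in the stretch sum to at most $2\rho(o)$.

It follows that the $\ell$-length of a complete stretch is at least half the distance between its ends. The last point is then within $2\cdot64\rho(o)+4\rho(o)$ of $o$, a contradiction. This proves (12).

Now fix $u$ and draw $\beta$ uniformly from $[32,64]$. From (11) and (12) we get two facts.

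- Each of the $m(u)$ points $o\in\operatorname{Ball}(u,16\rho(u))$ has $u\in Q(o,\beta)$ for all $\beta$, because $16\rho(u)\le32\rho(o)$.
- If $u\in Q(o,\beta)$ for some $\beta$, then $D(o,u)\le264\rho(u)$. There are at most $m_{i-5}(u)$ such points $o$. For each of them and each $v$,
$$\Pr[u\in Q(o,\beta),\ v\notin Q(o,\beta)]\le\frac{\ell(u,v)}{32\rho(o)}\le\frac{\ell(u,v)}{\rho(u)}.$$

**Step 2: one partition per scale.** Define the charge

$$
g_i(u)=\frac{m_{i-5}(u)}{m_i(u)}\,\rho_i(u)\sum_v\mu_{uv}\,\ell_i(u,v).
$$

For any nonempty $W\subseteq V$, writing $Q=Q(o,\beta)$, the two facts give

$$
\sum_o\mathbb E_\beta\sum_{u\in Q\cap W,\ v\notin Q}\mu_{uv}\rho_i(u)^2\;\le\;\sum_{u\in W}m_i(u)g_i(u)\;\le\;\sum_o\mathbb E_\beta\sum_{u\in Q\cap W}g_i(u).
$$

Hence for some $Q$ that meets $W$, the inner sum on the left is at most the inner sum on the right. There are at most $|V|^2$ distinct sets $Q$, so we can find one.

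Starting from $W=V$, repeatedly remove such a set $Q\cap W$ from $W$. The removed sets form a partition $\mathcal P_i$. Write $u\prec_iv$ if $u$ is removed strictly before $v$. Then $\sum_{u\prec_iv}\mu_{uv}\rho_i(u)^2\le\sum_ug_i(u)$.

We sum the charges over all scales. Fix $u\ne v$, write $D=D(u,v)$, and drop the argument $u$. We have $\ell_i(u,v)\le D$, and $\ell_i(u,v)=0$ unless $\rho_i<Dm_i$. At scales where the latter holds, $\rho_i<DN$ and

$$
\frac{m_{i-5}}{m_i}\rho_i=\rho_i+\frac{\rho_i}{m_i}(m_{i-5}-m_i)\le\rho_i+D\,(m_{i-5}-m_i).
$$

The first terms form part of a geometric series and sum to at most $2DN$. The second terms are nonnegative and telescope to at most $5DN$. Therefore

$$
\sum_{i\ge10}\ \sum_{u\prec_iv}\mu_{uv}\rho_i(u)^2\le7N\sum_{u,v}\mu_{uv}D(u,v)^2.\tag{13}
$$

**Step 3: the laminar family.** Let $\mathcal R_i$ be the common refinement of $\mathcal P_{10},\dots,\mathcal P_i$, and put all parts of all $\mathcal R_i$ in $\mathcal L$. By (11) and (12), the part of $\mathcal R_i$ containing $u$ has diameter at most $528\rho_i(u)<\Delta(u)$. All these parts are thus small, and they are singletons after polynomially many scales.

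Call the parts of $\mathcal R_{10}$ *blocks*. We give each block a non-small parent. Scan $V$ by increasing $\Delta$, and make $v$ a *hub* unless an earlier hub lies within $4\Delta(v)$ of it. Every point $u$ then has a hub $h(u)$ with $\Delta(h(u))\le\Delta(u)$ and $D(u,h(u))\le4\Delta(u)$.

The *core* of a hub $h$ is the union of the blocks that meet $\operatorname{Ball}(h,\Delta(h))$. It has at least $N$ points. These blocks have diameter at most $2\Delta(h)$, so the core lies in $\operatorname{Ball}(h,3\Delta(h))$. Cores have two further properties.

- They are disjoint. A block shared by $h$ and a later hub $h'$ would give $D(h,h')\le\Delta(h)+3\Delta(h')\le4\Delta(h')$.
- Each $u$ in the core of $h$ has $\Delta(u)\ge\Delta(h)/4$. Otherwise $h(u)$ would be an earlier hub within $4\Delta(h)$ of $h$. So the core has diameter at most $24\Delta(u)$.

Put the cores in $\mathcal L$. For each remaining block $F$, let $u_F$ minimize $\Delta$ on $F$, and attach $F$ to $h(u_F)$. For each hub, add its attached blocks to its core one at a time, by increasing $\Delta(u_F)$, and put each successive union in $\mathcal L$. The parent of $F$ then lies in $\operatorname{Ball}(h(u_F),5\Delta(u_F))$. Finally, add $V$.

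The family is laminar, and its small members are exactly the parts of the $\mathcal R_i$. The parent of the block containing $u$ has diameter at most $24\Delta(u)$.

**Step 4: the bounds.** If a small member $C\ni u$ first appears in $\mathcal R_i$, then $\operatorname{diam}(C^+)=O(\rho_i(u))$. We just showed this for $i=10$, and for $i>10$ the parent is a part of $\mathcal R_{i-1}$. So the sum in (7) is $O(\Delta(u)^2)$, which proves (7).

For (6), consider the coefficient of $\mu_{uv}$ on the left side, for $u\neq v$. If $D(u,v)>\Delta(u)/2$, it is $O(\Delta(u)^2)=O(D(u,v)^2)$. Otherwise, let $i$ be the first scale at which $\mathcal P_i$ separates $u$ from $v$. Small members that contain $u$ but not $v$ first appear at scale $i$ or later. By (11), the coefficient is then $O(\min\{\rho_i(u),\rho_i(v)\}^2)$. Either $u\prec_iv$ or $v\prec_iu$, and $\mu$ is symmetric, so (13) bounds the total over these pairs. ∎

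### 8.2 Releasing Variables – Proof of Lemma 2

Let $K=\{j:\pi_j<1\}=\{j:\xi_j>1-q\}$. It suffices to show that $\sum_{j\in K}(1-\pi_j)\le st$, which is clear if $|K|\le st$. Otherwise

$$
\sum_{j\in K}\xi_j\le st+(|K|-st)(1-q).
$$

For $|K|\le s(t+1)$ this is (5). For larger $K$ it follows from $\sum_j\xi_j\le s\,y(B)=st+s(1-q)$. Hence

$$
\sum_{j\in K}(1-\pi_j)=\frac1q\sum_{j\in K}\bigl(\xi_j-(1-q)\bigr)\le\frac{st-st(1-q)}{q}=st.\qquad∎
$$

### 8.3 Guarantees of Algorithm 2 – Proof of Lemma 3

Every step takes polynomial time. Suppose that step 4 finds no violation. For a uniformly random offset, we construct a fractional assignment of variables to slots with small expected cost. The bipartite matching polytope is integral, so step 7 does at least as well.

**Filtering.** Leave each $j\in J\setminus J'$ unused, at cost $w_j\le4w_j\sigma_j^2$. These costs sum to at most $4T$, which also settles the case $V=\emptyset$.

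Distinct $u,v\in V$ satisfy $D(u,v)>4\max\{\sigma_u,\sigma_v\}$. So $D$ is a metric on $V$, and $B_v$ contains every $i$ with $D(i,v)\le2\sigma_v$. The other indices $i$ carry at most $1/4$ of the values $x_{iv}$, by Markov's inequality. Also $z_v\le\sigma_v^2\le1/4$. Since $x_{iv}\le y_i$, we get $Y_v\ge1/2$. Consequently $|V|\le2k$ and $N=O(\min\{k,1/\epsilon\})$.

Each $j\in J'$ has a point of $V$ within $4\sigma_j$. For $i\in B_v$, this gives $D(j,v)\le2D(i,j)+4\sigma_j$. Squaring and summing, and then using $D(u,v)^2\le2D(j,u)^2+2D(j,v)^2$, we obtain

$$
\sum_v\xi_{vj}D(j,v)^2\le40\sigma_j^2,\qquad\sum_{u,v}\mu_{uv}D(u,v)^2\le160\,T.\tag{14}
$$

**Confining the variables.** Each $C\in\mathcal L$ corresponds to one segment in step 5, so it receives $\lfloor Y_C\rfloor$ or $\lceil Y_C\rceil$ centers there. Call it *rounded down* if it receives $\lfloor Y_C\rfloor$. This has probability $q_C=\lfloor Y_C\rfloor+1-Y_C$. For small $C$, let $\pi_{Cj}$ be the fractions that Lemma 2 gives for $B_C$.

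Split each $j\in J'$ into an unused part of mass $z_j$ and *pieces* of mass $\xi_{vj}$, one for each $v\in V$. Spread each piece uniformly over a parameter $\zeta\in[0,1)$. Given $\zeta$, find the largest small, rounded-down member $C\ni v$ with $\zeta<\pi_{Cj}$, and *confine* that part of the piece to $C^+$. If there is no such member, confine it to $\{v\}$.

We claim that, for each $C\in\mathcal L$, the mass confined to members contained in $C$ is at most the number of slots in $C$. This mass comes from pieces at points of $C$, so it is at most $\sum_j\xi_{Cj}\le sY_C$. That proves the claim when $C$ has at least $Y_C$ centers, and in particular for $C=V$. Two cases remain.

- *$C$ is small and rounded down.* Every part with $\zeta<\pi_{Cj}$ is confined to a strict superset of $C$. By Lemma 2, the rest has mass at most $s\lfloor Y_C\rfloor$.
- *$C\ne V$ is not small.* Then $N<|V|$, so $Y_C\ge N/2\ge1+1/\epsilon$. In mode (a), $C$ has at least $(1+\epsilon)s(Y_C-1)\ge sY_C$ slots. In mode (b), $C$ contains an added center, so it has at least $Y_C$ centers.

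The sets that receive an added center in mode (b) are disjoint and have $Y_C\ge1/\epsilon$. So at most $\epsilon k$ centers are added.

Now process $\mathcal L$ from the leaves upward, and place the mass confined to $C$ in the free slots of $C$. Only mass confined to subsets of $C$ has used these slots before. By the claim, there is enough room.

**Cost.** A part of the piece at $v$ that is confined to $C^+$ has squared distance at most $2D(j,v)^2+2\operatorname{diam}(C^+)^2$ from its center. A part confined to $\{v\}$ has squared distance $D(j,v)^2$. For $v\in C$, the expected fraction of the piece that is confined to $C^+$ on account of $C$ is at most

$$
q_C\pi_{Cj}\le1-\xi_{Cj}=z_j+\sum_{u\notin C}\xi_{uj}.
$$

Using (14), the expected cost of the variables in $J'$ is at most

$$
81\,T+2\sum_{\text{small }C}\operatorname{diam}(C^+)^2\Bigl(\sum_{j\in J'}w_jz_j\xi_{Cj}+\sum_{v\in C,\,u\notin C}\mu_{vu}\Bigr).
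$$

By (7) and $\operatorname{diam}(V)\le1$, the terms with $z_j$ sum to $O(\sum_jw_jz_j)=O(T)$. By (6) and (14), the terms with $\mu$ sum to $O(NT)$. So the best matching has cost $O(NT)$, and this cost bounds the error (3) of its supports. ∎

### 8.4 Guarantees of Algorithm 1 – Proof of Theorem 1

Let $T^\star$ be the least cost of an integral point of (4). As shown in Section 2, $T^\star\le16\cdot\mathsf{OPT}$, and that point satisfies (5). Either $T^\star=0$, or $T^\star$ lies between the smallest positive cost coefficient and $\operatorname{Tr}(\mathbf A)$. So one of the polynomially many values in step 1 satisfies $T^\star\le T\le2T^\star$.

Consider a rational polytope whose inequalities have polynomial encoding length. Given a separation oracle, the ellipsoid method finds a point of the polytope or proves it empty in polynomial time [19]. We treat the point found as one more query. Until Algorithm 2 returns supports, every query is answered by a valid violated inequality, and no such answer exists at a point of the polytope.

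Hence Algorithm 1 stops at the latest at the first value $T\ge T^\star$. At that time $T\le32\cdot\mathsf{OPT}$, and Lemma 3 gives the theorem. ∎

### 8.5 Proof of Theorem 2

The error of given supports can be computed to any desired precision in polynomial time. It therefore suffices to exhibit the gaps below.

**(a)** Deciding whether $\operatorname{vc}(G)\le\tau$ is NP-hard for planar graphs of maximum degree $3$ [21]. Use the planar drawing with $b=1$, so that $s=3$ and the rank is at most $3$.

By Lemma 4, $\mathsf{OPT}\le4|E|\lambda\theta$ if $\operatorname{vc}(G)\le\tau$, and $\mathsf{OPT}\ge1/16$ otherwise. By (9), $1/\theta\le k\le8|E|\lambda/\theta$. The ratio between the two cases is thus at least

$$
\frac1{64|E|\lambda\theta}\ge\frac{k}{512(|E|\lambda)^2}.
$$

Take $1/\theta$ to be a power of two of order $|E|^C$, for a large constant $C=C(\eta)$. The instance has polynomial size, and $512(|E|\lambda)^2<k^\eta$ for all large $|E|$. The gap then exceeds $k^{1-\eta}$.

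**(b)** There is a constant $\gamma>0$ for which it is NP-hard to distinguish $\operatorname{vc}(G)\le\tau$ from $\operatorname{vc}(G)\ge(1+\gamma)\tau$ in graphs of maximum degree $3$ [22]. Use the simplex drawing, so that $\lambda=\log_2(2/\theta)$, and let $b=\lceil1/\epsilon\rceil$.

A permitted solution has $k'-k\le\epsilon k\le2\epsilon M$ and $s'-s\le\epsilon s+1\le4\epsilon b$. If $\operatorname{vc}(G)\ge(1+\gamma)\tau$, then (9), (10) and $\tau\ge|E|/3$ give

$$
16\operatorname{err}(\mathbf X)\ge b(\gamma\tau-6\epsilon M)\ge b|E|\Bigl(\frac\gamma3-\frac{24\epsilon\lambda}{\theta}\Bigr).
$$

Choose $\theta$ to be a power of two of order $\gamma^{-1}\epsilon\log(1/\epsilon)$, large enough that $24\epsilon\lambda/\theta\le\gamma/6$. For small $\epsilon$ we have $\theta\le1/2$, as required. Every permitted solution then has error at least $b|E|\gamma/96$.

If instead $\operatorname{vc}(G)\le\tau$, then $\mathsf{OPT}\le4b|E|\lambda\theta$. The gap is

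$$
\frac{\gamma}{384\,\lambda\theta}=\Omega\Bigl(\frac1{\epsilon\log^2(1/\epsilon)}\Bigr).\qquad∎
$$

### 8.6 Guarantees of Algorithm 3 – Proof of Theorem 3

The price of a used variable is its squared inner product with the direction of its current support. So the final supports explain variance at least $P_{\rm end}$, the final sum of the prices. Each round increases $P$ by its gain.

Let $I_1,\dots,I_k$ be optimal supports, and put $\nu_l=\lambda_{\max}(\mathbf A_{I_l,I_l})$ and $\nu=\sum_l\nu_l$. Fix a round. For each $l$, let $\beta_l$ be the smallest budget that is at least $p(I_l)=\sum_{j\in I_l}p_j$. Then $\beta_l\le P/k+2p(I_l)$. The supports are disjoint, so $\sum_l\beta_l\le3P$.

At budget $\beta_l$, the variables of $I_l$ have at most $2s$ copies in total. Splitting preserves $\sum_{j\in I_l}\mathbf a_j\mathbf a_j^\top$, so these copies support a component of variance $\nu_l$. The oracle's vector $\mathbf x$ thus has variance at least $\alpha\nu_l$.

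Let $f_j\in[0,1]$ be the fraction of the copies of $j$ that lie in the support of $\mathbf x$. By Cauchy–Schwarz,

$$
\sum_jf_j\langle\mathbf a_j,\mathbf c\rangle^2\ge\langle\mathbf S'\mathbf x,\mathbf c\rangle^2\ge\alpha\nu_l .
$$

Moreover, $\sum_jf_jn_j\le2s$. This gives both $\sum_jf_j\le2s$ and $\sum_jf_jp_j\le2\beta_l$. The vector $f/2$ is therefore a fractional selection of at most $s$ variables, and the gain of $\mathbf c$ is at least $(\alpha\nu_l-2\beta_l)/2$.

Averaging over $l$, the gain of the round is at least

$$
\frac{\alpha\nu-6P}{2k}\ge\frac{\alpha\nu-6P_{\rm end}}{2k}.
$$

Summing over the $k$ rounds gives $P_{\rm end}\ge\alpha\nu/2-3P_{\rm end}$, that is, $P_{\rm end}\ge\alpha\nu/8$. ∎
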